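# Approximately Solving Limited Memory Influence Diagrams in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams with treewidth $\omega$ and at most $\kappa$ states per variable admit a fully polynomial time approximation scheme. The known time bounds are polynomials in the number $n$ of variables whose degree grows like $\kappa^\omega$. We give a new scheme for the same diagrams, with the same guarantee. Once the input has been read and its graph decomposed, it takes time $n^{1+o(1)}\epsilon^{-O(1)}$ for every fixed $\kappa$ and $\omega$, provided that the pathwidth is $o(\log n)$ and the maximum expected utility is at least $2^{-n^{o(1)}}$. Under the Exponential Time Hypothesis neither proviso can be relaxed. The main tool is a new bound on the sensitivity of tree-structured models to simultaneous changes in all their probabilities.

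## 1 Introduction

Limited memory influence diagrams (LIMIDs) [11] model teams of agents who act on partial information. Mauá, de Campos and Zaffalon [12] proved that finding an optimal strategy is NP-hard even when the treewidth $\omega$ and the number of states $\kappa$ are bounded. They also gave a fully polynomial time approximation scheme (FPTAS) for this case [12, Theorem 31], which they revisited in [13].

Their scheme rounds tables on a logarithmic grid. Since there are about $n$ roundings, the grid has ratio $1+\Theta(\epsilon/n)$. A table can have $\kappa^\omega$ entries, so the resulting time bound is a polynomial in $n$ of degree at least proportional to $\kappa^\omega$ [12, Lemma 27]. This is so even for chain-like diagrams whose maximum expected utility (MEU) is a constant.

We show that this dependence of the degree on $\kappa$ and $\omega$ can be removed, except in two extreme situations. Our scheme takes a tree decomposition whose tree consists of $h$ levels of paths. It finds a strategy within a factor $1+\epsilon$ of the optimum in time

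$$
O\left(b+n\left[\frac1\epsilon\Big(2+\frac{\log n}{h}\Big)^{h}\log\Big(2+\frac1{\mathrm{MEU}}\Big)\right]^{c}\right),
$$

where $b$ is the input length and $c$ depends only on $\kappa$ and $\omega$ (Theorem 16). This bound is always polynomial, so it implies the theorem of [12]. For bounded pathwidth and $\mathrm{MEU}\ge n^{-O(1)}$ it is linear in $n$ up to a polylogarithmic factor. We also show that $h$ can be taken proportional to the pathwidth, which is always $O(\log n)$ at bounded treewidth. The bound is therefore almost linear whenever the pathwidth is $o(\log n)$ and $\mathrm{MEU}\ge2^{-n^{o(1)}}$.

Both thresholds are sharp. If pathwidth $\gamma\log n$ is allowed, or an MEU as small as $2^{-n^\gamma}$, for some $\gamma>0$, then the Exponential Time Hypothesis forces the degree to grow exponentially with $\omega$ (Theorem 4).

The reason for the improvement is that rounding errors need not accumulate. Changing every probability in a long chain by a factor $1\pm\eta$, while keeping the distributions normalized, changes the probability of an outcome by only $\eta$ times a power of $\log n$. For fair coins this is the coin theorem for branching programs [6, 17, 18]. We prove a version with relative error, arbitrary distributions and tree structure, which lets us use a much coarser grid.

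Section 2 fixes notation and states the lower bound. Section 3 proves the sensitivity theorem, and Section 4 derives the algorithm from it. Earlier work is discussed in Section 5, and Section 6 concludes. Three proofs are postponed to the appendix.

## 2 Limited Memory Influence Diagrams

A LIMID is a directed acyclic graph on $n$ variables, divided into chance variables $\mathcal C$, decision variables $\mathcal D$ and childless value variables $\mathcal V$. We write $\mathtt{pa}_X$ for the parents of $X$. Each $X\in\mathcal C\cup\mathcal D$ has a domain $\Omega_X$ of at most $\kappa$ states, where $\kappa\ge2$. Each chance variable has a table of probabilities conditional on its parents. Each value variable $V$ has a utility function $u_V$ of its parents, with values in $[0,1]$ as in [12]. All numbers are rational, and $b$ is the length of the input. Logarithms are binary.

A *policy* for $D\in\mathcal D$ maps the configurations of $\mathtt{pa}_D$ to $\Omega_D$. A *strategy* $s$ selects one policy for each decision variable. It determines a joint distribution $\Pr_s$ and the expectation $\mathrm E_s$ of $\sum_Vu_V$. Let $\mathrm{MEU}=\max_s\mathrm E_s$. Given $0<\epsilon\le1$, we seek a strategy with $(1+\epsilon)\mathrm E_s\ge\mathrm{MEU}$.

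The *scope* of $X\in\mathcal C\cup\mathcal D$ is $\mathtt{pa}_X\cup\{X\}$, and that of $V\in\mathcal V$ is $\mathtt{pa}_V$. Tree decompositions, treewidth and pathwidth refer to the graph on $\mathcal C\cup\mathcal D$ obtained by making every scope a clique. Implied constants may depend on $\kappa$ and on the width bound $\omega$, unless they are called absolute.

The MEU is positive exactly when some configuration makes all chance tables and at least one utility positive. At bounded treewidth, Boolean variable elimination tests this in linear time. If the test fails, every strategy is optimal. We therefore assume $\mathrm{MEU}>0$, which implies $\mathrm{MEU}\ge2^{-b}$, and put

$$\lambda=\log(2+1/\mathrm{MEU}).$$

**Definition 1.** *A rooted tree has* order *at most $h$ if its nodes can be partitioned into descending paths so that every path from the root to a leaf meets at most $h$ of them. The order of a rooted tree decomposition is that of its tree.*

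The least such $h$ is the Horton–Strahler number. It is computable in linear time, together with the partition, and is at most $1+\log N$ for a tree with $N$ nodes. A path decomposition has order one. Merging a node into its parent does not increase the order. By doing so whenever the parent's bag contains the child's, we may assume that decompositions have $O(n)$ nodes.

Our bounds involve the function

$$\Lambda(n,h)=\Big(2+\frac{\log n}{h}\Big)^h .$$

It increases with $h$ and satisfies

$$\max\{2^h,\,1+\log n\}\le\Lambda(n,h)\le2^hn,\qquad \Lambda(n,ah)\le\Lambda(n,h)^a\quad(a\ge1).\tag{1}$$

Moreover, $\Lambda(n,h)=n^{o(1)}$ when $h=o(\log n)$. The next lemma, proved in the appendix, relates order to pathwidth.

**Lemma 2.** *From a tree decomposition of width $\omega\ge1$ and a path decomposition of width $p$ of the same graph, one can compute a tree decomposition of width $O(\omega^2)$ and order at most $p+1$. The time is a polynomial of absolute degree.*

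**Example 3.** *A fixed number of agents control a hidden Markov process for $T$ steps. Each agent has its own observations and a memory, and chooses time-dependent rules for acting and for updating the memory. Suppose that states, observations, actions and memories range over sets of bounded size. Bags made of two consecutive time slices form a path decomposition of bounded width, so $h=1$ and $\Lambda=O(\log T)$. The NP-hard diagrams of [12, Theorem 4] are of this kind.*

The Exponential Time Hypothesis (ETH) states that, for some $\xi>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\xi N})$. It limits how far the scheme of [12] can be improved.

**Theorem 4.** *Assume ETH. There is an absolute constant $\zeta>0$ such that, for every $0<\gamma\le1$ and all sufficiently large $\omega$, no algorithm finds a strategy with $\mathrm E_s\ge\mathrm{MEU}/2$ in time $O(n^{\zeta\gamma2^\omega})$ on either of these classes:*

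*(i) diagrams with pathwidth at most $\omega$ and $\mathrm{MEU}\ge2^{-n^\gamma}$;*

*(ii) diagrams with treewidth at most $\omega$, pathwidth at most $\gamma\log n$ and $\mathrm{MEU}\ge3/4$.*

*This holds even with binary variables, one value variable and numbers of $O(\log n)$ bits.*

The reduction, from Subset Sum, is also in the appendix.

## 3 Sensitivity of Tree-Structured Models

Throughout this section $Y_1,\dots,Y_m$ are independent, each takes at most $W\ge2$ values, and $q_i$ is the distribution of $Y_i$. Sums over values omit those of probability zero. The letter $C\ge1$ denotes a constant depending only on $W$, which may change between occurrences. For events $A$ and $F$, write $\operatorname{cov}(A,F)=\Pr(A\cap F)-\Pr(A)\Pr(F)$.

We use two measures of how an event $F$ depends on the variables:

$$
D(F)=\sum_{i,y}\big|\Pr(Y_i=y\mid F)-q_i(y)\big|,\qquad
S(F)=\sum_{i,y}\big|\operatorname{cov}(Y_i=y,F)\big|\log\frac2{q_i(y)} .
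$$

We will compare $S(F)$ with $\varphi(\Pr(F))$, where $\varphi(x)=x\log(2/x)$ and $\varphi(0)=0$. Having the same logarithm on both sides is what makes such bounds compose. Boppana [5] used entropy in this way for read-once formulas.

### 3.1 Chains

**Definition 5.** *A* program *of width $W$ starts in a fixed state $Q_0$ and computes $Q_i=g_i(Q_{i-1},Y_i)$ for $i=1,\dots,m$, where each $Q_i$ takes at most $W$ values. It* decides *the events that are determined by $Q_m$.*

Our starting point is the known bound for fair bits [17, 18], which the appendix transfers to arbitrary distributions.

**Lemma 6.** *If a program of width $W$ decides $F$, then $\sum_{i,y}|\operatorname{cov}(Y_i=y,F)|\le C\log^C(2m)$.*

Taking independent copies makes this a relative bound. A similar device appears in [3].

**Lemma 7.** *If a program of width $W$ decides $F$ and $\mu=\Pr(F)>0$, then $D(F)\le C\log^C(2m/\mu)$.*

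*Proof.* Take $r=\lceil1/(2\mu)\rceil\le1/\mu$ independent copies of the variables, and let $F'$ be the event that $F$ occurs in some copy. A program of width $W+1$ and length $rm$ decides $F'$. The covariance of $F'$ with an event in one copy is $(1-\mu)^{r-1}$ times the corresponding covariance with $F$. So the sum in Lemma 6 for $F'$ equals $r(1-\mu)^{r-1}\mu D(F)$. Since $r\mu\ge1/2$ and $(r-1)\mu\le1/2$, this is at least $D(F)/4$. □

Lemma 7 cannot be iterated efficiently, because the power of $\log(1/\mu)$ would grow at each level of a tree. We now reduce that power to one.

**Proposition 8.** *If a program of width $W$ decides $F$, then $S(F)\le C\log^C(2m)\,\varphi(\Pr(F))$.*

*Proof.* We may assume $\mu=\Pr(F)>0$. Put $\theta=1/(4m^2W^2)$. We cut each run of the program into pieces that are not too unlikely.

Fix a starting pair $(i,a)$, consisting of a time and a state. For $j\ge i$, let $E^{i,a}_{j,v}$ be the event that the run started at $(i,a)$ reaches $(j,v)$ without visiting a rare pair before time $j$. Call $(j,v)$ *rare* if $\Pr(E^{i,a}_{j,v})<\theta$. This is a definition by induction on $j$, and $(i,a)$ itself is not rare. The event $E^{i,a}_{j,v}$ depends only on $Y_{i+1},\dots,Y_j$ and is decided by a program of width $W+1$.

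Follow the actual run from $(0,Q_0)$. When it first meets a rare pair $(j,Q_j)$, record the *cut* $(j,Q_{j-1},Y_j)$ and continue with $(j,Q_j)$ as the new starting pair. At the end, record $Q_m$. Call the whole record the *skeleton*, and let $k$ be its number of cuts.

The event $E_\sigma$ that a given possible skeleton $\sigma$ occurs is the intersection of the following events:

- $E^{i,a}_{j-1,v}$ and $\{Y_j=y\}$, for each piece that starts at $(i,a)$ and ends with a cut $(j,v,y)$;
- one event $E^{i,a}_{m,v}$ for the final piece, which may have length zero.

These events involve disjoint sets of variables. The $k+1$ events of type $E$ have probability at least $\theta$, because they end at pairs that are not rare. Each of the $k$ variables at a cut contributes at most $2$ to $D(E_\sigma)$. Lemma 7 thus gives

$$D(E_\sigma)\le2k+(k+1)\,C\log^C(2m/\theta).\tag{2}$$

On the other hand, $E^{i,a}_{j-1,v}\cap\{Y_j=y\}$ is contained in the event of a rare pair. Hence $\Pr(E_\sigma)\le\theta^k$. There are at most $W(mW^2)^k$ skeletons with $k$ cuts, so

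$$\mathbb E[2^k]\le W\sum_{k\ge0}(2mW^2\theta)^k\le2W.$$

By Jensen's inequality, $\mathbb E[k\mid F]\le\log\mathbb E[2^k\mid F]\le\log(2W/\mu)$. The event $F$ is a disjoint union of events $E_\sigma$. Averaging (2) conditionally on $F$ and using the triangle inequality, we obtain

$$D(F)\le C\log^C(2m)\log(2/\mu).\tag{3}$$

It remains to insert the weights. The terms of $S(F)$ with $q_i(y)\ge\theta$ add up to at most $\mu D(F)\log(2/\theta)$, which by (3) has the required form. The other terms add up to at most $\mu(\mathbb E[T\mid F]+\mathbb E[T])$, where

$$T=\sum_{i:\,q_i(Y_i)<\theta}\log\frac2{q_i(Y_i)} .$$

By independence, $\mathbb E[2^{T/2}]\le(1+W\sqrt{2\theta})^m\le e$. Jensen's inequality now gives $\mathbb E[T\mid F]\le2\log(e/\mu)$ and $\mathbb E[T]\le2\log e$. So these terms contribute $O(\varphi(\mu))$. □

### 3.2 Cascades

In a rooted ordered tree, a *block* is a nonempty sequence of consecutive siblings.

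**Definition 9.** *A* cascade *of width $W$ is a rooted ordered tree with a variable at each leaf, in which each block has a* value. *This value is a function of the variables below the block and has at most $W$ possibilities. The value of a leaf is its variable, and the value of an internal node is that of the block of all its children. Whenever a block is split into two blocks, its value must be determined by theirs. An* output event *is an event determined by the value of the root.*

A block can be *contracted*, that is, replaced by a leaf whose variable is the value of the block. The result is again a cascade of width $W$, with no more leaves and no greater depth.

**Theorem 10.** *Consider a cascade of width $W$ and depth at most $h$, with $N$ independent leaf variables and a root that is not a leaf. Every output event $F$ satisfies*

$$S(F)\le\Gamma\,\varphi(\Pr(F)),\qquad\text{where }\Gamma=\Lambda(N,h)^{C}.$$

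*Proof.* Let $C_0$ be the constant of Proposition 8. For $0<\alpha\le1$, put

$$K_\alpha=\sum_{j\ge0}C_0(j+3)^{C_0}2^{-j\alpha}.$$

Then $1\le K_\alpha=O(\alpha^{-C_0-1})$. We prove by induction on $h$ that

$$S(F)\le N^\alpha K_\alpha^h\,\varphi(\Pr(F)).\tag{4}$$

Let the children of the root have values $Z_1,Z_2,\dots$ and numbers of leaves $N_1,N_2,\dots$. These values are independent. Put

$$s_i=\sum_z\varphi(\Pr(Z_i=z))\,\big|\Pr(F\mid Z_i=z)-\Pr(F)\big| .$$

This is the amount that $Z_i$ would contribute to $S(F)$ if it were a leaf.

Let $Y$ be a leaf variable below child $i$. Given $Z_i$, it is independent of $F$. Also $\sum_z\operatorname{cov}(Y=y,Z_i=z)=0$. Therefore

$$\operatorname{cov}(Y=y,F)=\sum_z\operatorname{cov}(Y=y,Z_i=z)\big(\Pr(F\mid Z_i=z)-\Pr(F)\big).$$

Apply the induction hypothesis to the events $Z_i=z$. It shows that the leaves below child $i$ contribute at most $N_i^\alpha K_\alpha^{h-1}s_i$ to $S(F)$. If the child is itself a leaf, as all children are when $h=1$, it contributes exactly $s_i$ and the same bound holds.

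For $j\ge0$, let $I_j$ be the set of children with $N2^{-j-1}<N_i\le N2^{-j}$. It has fewer than $2^{j+1}$ members. These members and the maximal blocks of other children form a sequence of at most $2^{j+2}$ blocks with independent values. A program of width $W$ decides $F$ from these values, by keeping the value of the prefix read so far as its state. Proposition 8 gives

$$\sum_{i\in I_j}s_i\le C_0(j+3)^{C_0}\varphi(\Pr(F)).$$

Multiplying by $(N2^{-j})^\alpha K_\alpha^{h-1}$ and summing over $j$ proves (4).

Finally, take $\alpha=h/(h+\log N)$. Then $N^\alpha\le2^h$ and $1/\alpha=1+(\log N)/h$, so $N^\alpha K_\alpha^h\le\Lambda(N,h)^C$. □

**Example 11.** *The conjunction of $N$ fair bits has depth one, and multiplying each probability of success by $1+\eta$ multiplies the output probability by $(1+\eta)^N$. So the logarithm in $\varphi$ is needed. A ternary tree of majority gates of depth $h$ multiplies a small bias in its inputs by about $(3/2)^h$. So exponential dependence on $h$ is needed too. These examples underlie the two parts of Theorem 4.*

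The algorithm uses Theorem 10 in the following form.

**Corollary 12.** *In the setting of Theorem 10, let $P$ and $P'$ be the probabilities of $F$ under leaf distributions $(q_i)$ and $(q_i')$. Suppose that*

$$|q_i(y)-q_i'(y)|\le\eta\min\{q_i(y),q_i'(y)\}+4\tau\quad\text{for all }i,y.\tag{5}$$

*Then, for $0<\nu\le1/2$,*

$$\left|\ln\frac{P'+\nu}{P+\nu}\right|\le\eta\,\Gamma\log\frac2\nu+\frac{4NW\tau}{\nu}.$$

*Proof.* Let $\Pr_t$ refer to the distributions $q_i^t=(1-t)q_i+tq_i'$, and put $g(t)=\Pr_t(F)$. This probability is multilinear in the leaf distributions, and $\sum_y(q_i'(y)-q_i(y))=0$. Hence, for $0<t<1$,

$$g'(t)=\sum_{i,y}\big(q_i'(y)-q_i(y)\big)\big(\Pr\nolimits_t(F\mid Y_i=y)-g(t)\big).$$

By (5), the first factor has absolute value at most $\eta q_i^t(y)+4\tau$. The weights in $S$ are at least one, so Theorem 10 gives $|g'(t)|\le\eta\Gamma\varphi(g(t))+4NW\tau$.

Since $\varphi$ increases on $[0,1/2]$, we have $\varphi(x)\le(x+\nu)\log(2/\nu)$ on $[0,1]$. Divide by $g(t)+\nu$ and integrate. □

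## 4 A Faster FPTAS for Bounded LIMIDs

We are given a LIMID and a tree decomposition of width at most $\omega$ and order at most $h$, with its partition into paths.

### 4.1 From Diagrams to Cascades

Assign each variable to a node whose bag contains its scope. By replacing nodes with descending chains of copies, arrange that each node has at most one assigned variable and at most one child outside its own path. This preserves the bounds on width and order, and leaves $N=O(n)$ nodes.

We first express expected utility as a probability, using a variant of [13, Theorem 1].

**Transformation 13.** *Let $m_t$ be the number of value variables assigned in the subtree of node $t$. If $m_t>0$, assign to $t$ a new chance variable $O_t\in\{0,1\}$ with*

$$\Pr(O_t=1\mid\text{parents})=\frac1{m_t}\Big(u_V+\sum_{t'}m_{t'}O_{t'}\Big).$$

*The sum is over the children $t'$ of $t$ with $m_{t'}>0$. The term $u_V$ is present only if a value variable $V$ is assigned to $t$. Add $O_t$ to the bags of $t$ and its parent.*

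Bags now have at most $\omega+4$ variables. Let $O$ be the new variable at the root. Induction on the tree gives

$$P_s:=\Pr\nolimits_s(O=1)=\mathrm E_s/|\mathcal V|.$$

Write $P^*=\max_sP_s$.

The arcs of the diagram need not follow the direction of the decomposition. To obtain independent variables nonetheless, we use response functions [2]. For each chance variable $X$, draw a random function $f_X$ from parent configurations to $\Omega_X$, sampling all its values independently from the table of $X$. For a decision variable, let $f_X$ be its policy. The equations $X=f_X(\mathtt{pa}_X)$ have a unique solution, and it has distribution $\Pr_s$.

For a set $A$ of nodes, let $\partial A$ consist of the variables that occur both in a bag of $A$ and in a bag outside $A$. The *constraints of $A$* are the equations of the chance and decision variables assigned to $A$, together with $O=1$ if $A$ contains the root. Let $R_A$ be the set of configurations of $\partial A$ that extend to a solution of these constraints. It is a random relation, and its distribution depends only on the policies of the decision variables assigned to $A$.

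**Lemma 14.** *The relations $R_A$ are the values of a cascade with $N$ leaves, depth at most $h$ and width $W=2^{\kappa^{4(\omega+4)}}$. Under every strategy its leaf variables are independent, and $O=1$ is an output event.*

*Proof.* The cascade has one leaf for each node of the decomposition and one internal node for each path of the partition. The children of a path $t_1,t_2,\dots$ are, in order, the leaf $t_1$, the path hanging from $t_1$ if there is one, the leaf $t_2$, and so on. The depth is at most $h$.

Identify a block with the set $A$ of nodes below it. At most four edges of the decomposition leave $A$, two at each end of the block. Hence $|\partial A|\le4(\omega+4)$, and there are at most $W$ relations on $\partial A$.

If $A$ and $A'$ are disjoint, any variable shared by their bags lies in both boundaries, and $\partial(A\cup A')\subseteq\partial A\cup\partial A'$. Thus $R_{A\cup A'}$ is obtained by joining $R_A$ with $R_{A'}$ and projecting onto $\partial(A\cup A')$.

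Distinct leaves involve distinct random functions, so they are independent. At the root the boundary is empty, and the relation is nonempty exactly when the solution of the equations has $O=1$. □

### 4.2 The Algorithm

A run of the algorithm has a threshold $0<\nu\le1/2$. Put $\delta=\epsilon/10$ and $\ell=h(\lceil\log N\rceil+1)$, and let $\Gamma$ be as in Theorem 10. Choose powers of two $\eta$ and $\tau$, each within a constant factor of its upper bound, such that

$$\eta\le\frac{\delta}{2\ell\,\Gamma\log(2/\nu)},\qquad\tau\le\frac{\delta\nu}{8\ell NW}.\tag{6}$$

Each leaf $A$ of the current cascade holds a list of partial strategies for the decision variables assigned to $A$. With each we store an approximation $\tilde q$ of the distribution of $R_A$.

Every distribution that we compute is rounded to a probability vector with entries of $O(\log(N/\tau))$ bits, at a cost of at most $\tau/(2N)$ in total variation. Such errors are subadditive under products and do not grow under maps. A stored distribution depends on fewer than $2N$ roundings, so it is within $\tau$ of the true one.

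Two stored distributions are *equivalent* if, for every relation $y$, their numbers $\tilde q(y)+\tau$ have the same binary exponent and the same $1+\log(1/\eta)$ leading bits. The number of classes is at most

$$M=\Big(\frac{2+\log(1/\tau)}{\eta}\Big)^W.\tag{7}$$

**Initialization:** At each leaf, list all policies of its decision variable, or the empty partial strategy if it has none. Compute their distributions.

**Propagation:** Repeat the following round until the only child of the root is a leaf.

1. At each internal node whose children are all leaves, pair the first child with the second, the third with the fourth, and so on.
2. Contract each pair $A,A'$. Combine every entry of the list of $A$ with every entry of the list of $A'$, and compute the distribution of $R_{A\cup A'}$ from the product of the two stored distributions.
3. In each new list, keep one entry from each equivalence class.
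4. Replace each internal node other than the root whose only child is a leaf by that leaf.

**Termination:** From the last list, return a strategy with the largest stored probability of $O=1$.

Once all children of a node are leaves, it is finished within $\lceil\log N\rceil+1$ rounds. So there are at most $\ell$ rounds, and $N-1$ contractions in all. The point of the next proof is that error is charged once per round, and not once per contraction.

**Lemma 15.** *The strategy $s$ returned satisfies $P_s\ge(1-\delta)P^*-2\delta\nu$.*

*Proof.* Suppose that two partial strategies have equivalent stored distributions. Their true distributions $q,q'$ then satisfy, entrywise,

$$q'\le\tilde q'+\tau\le(1+\eta)(\tilde q+\tau)\le(1+\eta)q+4\tau,$$

and likewise with $q$ and $q'$ exchanged. This is condition (5).

Let $s_0$ be optimal. We define strategies $s_1,s_2,\dots$ so that, after round $j$, the restriction of $s_j$ to each leaf is in that leaf's list. This holds for $j=0$. In round $j+1$, the restriction of $s_j$ to each contracted pair is formed in step 2. Replace all these restrictions simultaneously by the representatives kept in step 3, and call the result $s_{j+1}$.

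Apply Corollary 12 to the cascade as it stands after the round. By (6),

$$\big|\ln(P_{s_{j+1}}+\nu)-\ln(P_{s_j}+\nu)\big|\le\delta/\ell.$$

So the last list contains a strategy $s'$ with $P_{s'}+\nu\ge e^{-\delta}(P^*+\nu)$, which gives $P_{s'}\ge(1-\delta)P^*-\delta\nu$. Selecting by stored probabilities loses at most another $2\tau\le\delta\nu$. □

### 4.3 Complexity Analysis

We can now prove the main result.

**Theorem 16.** *For all $\kappa$ and $\omega$ there are a constant $c$ and a deterministic algorithm with the following property. Given a LIMID with at most $\kappa$ states per variable, a tree decomposition of width at most $\omega$ and order $h$, and $0<\epsilon\le1$, it finds a strategy $s$ with $(1+\epsilon)\mathrm E_s\ge\mathrm{MEU}$ in time*

$$O\Big(b+n\big(\Lambda(n,h)\,\lambda/\epsilon\big)^c\Big).$$

*Proof.* Run the algorithm with $\nu=2^{-2^j}$ for $j=0,1,\dots$, and stop as soon as the stored probability of the returned strategy is at least $\nu$.

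Whenever $\nu\le2P^*$, Lemma 15 gives

$$P_s\ge(1-5\delta)P^*=(1-\epsilon/2)P^*\ge P^*/(1+\epsilon).\tag{8}$$

When we stop, $P^*\ge\nu-\tau\ge\nu/2$. Hence (8) applies, and the guarantee holds.

If $\nu\le P^*/4$, then (8) gives $P_s\ge2\nu$, so the stored probability is at least $\nu$ and we stop. Every threshold tried therefore satisfies

$$\log(1/\nu)\le2\log(4/P^*)=O(\lambda+\log n).$$

The same quantity bounds the number of runs.

By (1) and $N=O(n)$, the numbers $\ell$, $\log N$ and $\Gamma$ are polynomial in $\Lambda(n,h)$. By (6) and (7), $M$ and the precision $\log(N/\tau)$ are then polynomial in $\Lambda(n,h)\lambda/\epsilon$. The initial lists have constant length. A contraction forms and sorts $O(M^2)$ entries, each consisting of at most $W$ numbers and two pointers to the entries it combines. A run makes $N-1$ contractions, and the strategy is recovered by following pointers.

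Finally, the input is read once. Each run needs only the lengths and the leading $O(\log(N/\tau))$ bits of its numerators and denominators. □

Two published results supply the decomposition. For each fixed width, a tree or path decomposition of that width can be found in linear time if one exists [4]. From a tree decomposition of width $\omega$ of a graph of pathwidth $p$, a path decomposition of width at most $(\omega+1)p+1$ can be found in polynomial time of absolute degree [8].

**Corollary 17.** *Consider LIMIDs with bounded treewidth and a bounded number of states per variable.*

*(i) The algorithm is an FPTAS for all such diagrams.*

*(ii) If the pathwidth is bounded, the total time is $O(b)+n(\lambda\log n/\epsilon)^{O(1)}$.*

*(iii) If the pathwidth is $o(\log n)$ and $\mathrm{MEU}\ge2^{-n^{o(1)}}$, the time is $O(b)+n^{1+o(1)}\epsilon^{-O(1)}$, after the graph has been preprocessed in polynomial time of absolute degree.*

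*Proof.* For (i), any decomposition with $O(n)$ nodes has order at most $\log n+O(1)$. So $\Lambda=O(n^2)$ by (1), while $\lambda=O(b)$. For (ii), use a path decomposition, which has order one. For (iii), the result of [8] and Lemma 2 give a decomposition of bounded width and order $o(\log n)$. Then $\Lambda\lambda=n^{o(1)}$. □

By Theorem 4, relaxing either hypothesis of (iii) rules out, under ETH, every bound whose degree in $n$ is independent of the treewidth.

The factor $\lambda$ can be dropped if a small additive error is acceptable. By Lemma 15, a single run with $\nu=1/(2|\mathcal V|)$ gives $\mathrm E_s\ge(1-\epsilon)\mathrm{MEU}-\epsilon$.

## 5 Related Work

The closest results are the schemes of Mauá, de Campos and Zaffalon [12, 13], which to our knowledge are the best previously published for this problem. They are related to de Campos's scheme for maximum a posteriori inference [7]. The idea of propagating lists thinned on a logarithmic grid comes from these works. Our algorithm differs in rounding distributions over relations, in contracting many blocks per round, and above all in its error analysis. Exact solvability of binary polytrees was settled in [14]. The inapproximability result of [12, Theorem 6] needs unboundedly many states, whereas Theorem 4 concerns the degree of the polynomial for binary variables.

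The coin problem for bounded-width programs was studied by Brody and Verbin [6] and Steinberger [17]. Steinke, Vadhan and Wan [18] obtained the first-order Fourier bound on which Lemma 6 rests; see also Agrawal [1]. Theorem 10 extends that bound to nested programs with arbitrary input distributions, in the entropy form suggested by Boppana's work [5]. The shape of $\Lambda$ is that of Rossman's bound on the average sensitivity of bounded-depth AND/OR formulas [16]. Relative perturbation bounds for Markov chains, such as [19], concern the stationary distribution of a single transition matrix, while our transitions vary from step to step.

Summarizing part of a model by its behaviour on a boundary is standard, for instance in compiling circuits into decision diagrams [10]. Amplification by read-once formulas, which we use in Theorem 4(ii), is a classical technique [20].

## 6 Conclusion

At bounded treewidth and cardinality, a LIMID can be approximately solved in time whose degree in $n$ is independent of both bounds, provided that its pathwidth is sublogarithmic and its MEU is at least $2^{-n^{o(1)}}$. Given a suitable decomposition, the time is almost linear. Under ETH, both thresholds are the right ones.

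The result is asymptotic, and we have not implemented the algorithm. Our constant $c$ is exponential in $\kappa^{O(\omega)}$, so the earlier bounds remain smaller when $\epsilon$ is very small, or in the regimes of Theorem 4. Interleaving the two schemes achieves the better of the two bounds. It is open whether $c$ can be reduced to $\kappa^{O(\omega)}$, and whether the preprocessing in Corollary 17(iii) can be done in almost linear time.

## Appendix A. Missing Proofs

*Proof of Lemma 2.* Let $G$ be the graph. Put $r=\omega+2$ and $k_0=2r+2r^2$. The first two steps show how to lower the pathwidth by one, and the third applies this recursively.

**Windows.** Let $H$ be an induced subgraph of $G$ with a path decomposition $B_1,\dots,B_m$ whose bags have at most $s\ge1$ vertices. Call a bag *full* if it has $s$ vertices. For an interval $J$ of indices, a *$J$-set* is a connected vertex set of $H$ that contains a full bag $B_t$ with $t\in J$.

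A standard greedy procedure [15] finds either $r$ disjoint $J$-sets or at most $(r-1)^2$ vertices meeting all $J$-sets. In the given tree decomposition, take a lowest node such that the undeleted vertices of its subtree contain a $J$-set. Record this set and the node's bag, delete the vertices of the subtree, and repeat. If fewer than $r$ sets are found, the recorded bags meet every $J$-set.

Scan the indices from left to right, closing the current interval as soon as the procedure finds $r$ disjoint sets for it. This gives closed intervals $J_1,\dots,J_l$ and a possibly empty remainder $J_{l+1}$. Each $J_i$ has a set $T_i$ of at most $r^2$ vertices meeting all $J_i$-sets. For a closed interval, take the set found before its last index was added, together with one vertex of the last bag if that bag is full.

**Small separators.** Let $V_i$ be the union of the bags of $J_i$. For $i\le l$, every path in $H[V_i]$ from the first to the last bag of $J_i$ meets all bags of $J_i$, and hence each of the $r$ disjoint $J_i$-sets.

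There cannot be $r$ disjoint such paths. Otherwise the unions of one path and one set would be connected and pairwise intersecting, so some bag of the tree decomposition would meet them all. But that bag has at most $r-1$ vertices, so it misses one of the paths and one of the sets.

By Menger's theorem, $H[V_i]$ has a separation $(L_i,R_i)$ with the first bag in $L_i$, the last bag in $R_i$, and fewer than $r$ vertices in $S_i=L_i\cap R_i$. Put $L_{l+1}=V_{l+1}$ and $R_0=S_0=S_{l+1}=T_0=\emptyset$. The sequence $L_1,R_1,\dots,L_l,R_l,L_{l+1}$ is a path decomposition of $H$. Hence so is the sequence $U_i=R_i\cup L_{i+1}$, $0\le i\le l$, and $U_{i-1}\cap U_i=S_i$. Let

$$X_i=S_i\cup S_{i+1}\cup\big((T_i\cup T_{i+1})\cap U_i\big),\qquad|X_i|\le k_0.$$

No component of $H[U_i\setminus X_i]$ contains a full bag $B_t$. For $t\in J_i\cup J_{i+1}$, this follows from the choice of $T_i$ and $T_{i+1}$. For other $t$, each vertex of $B_t$ lies in some $U_j$ with $j\ne i$, so it is not in $U_i\setminus X_i$.

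**Recursion.** Put $k=2(k_0+\omega+1)$. Let $A$ be a nonempty vertex set that has at most $s$ vertices in each bag of the given path decomposition, and whose set $N(A)$ of outside neighbours has size at most $k$. We build a decomposition of $G[A\cup N(A)]$ with order at most $s$, bags of size at most $2k$, and $N(A)$ in its root bag.

Apply the construction above to $H=G[A]$. Choose a bag $Z$ of the given tree decomposition such that each component of $G-Z$ contains at most half of $N(A)$. Form a descending path with bags

$$X_i\cup(Z\cap A)\cup N(A),\qquad i=0,\dots,l.$$

Let $A'$ be a component of $G[U_i\setminus(X_i\cup Z)]$. All its neighbours lie in the $i$th of these bags. Those outside $X_i\cup Z$ belong to $N(A)$ and to the component of $G-Z$ that contains $A'$. Thus $|N(A')|\le k_0+\omega+1+k/2=k$.

Also, $A'$ has at most $s-1$ vertices in each bag of the path decomposition. In particular, there is no such component when $s=1$. Decompose each $A'$ recursively and attach the result below the $i$th bag. Starting with $A=V(G)$ and $s=p+1$ proves the lemma, as every step takes polynomial time of absolute degree. □

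*Proof of Theorem 4.* By the sparsification lemma [9] and the textbook reduction from 3-SAT, ETH gives a constant $\xi_0>0$ with the following property. Subset Sum, with $m$ nonnegative integers and a target all smaller than $2^m$, cannot be solved in time $O(2^{\xi_0m})$.

Fix $k=2^j$, assume $m\ge k$, and write the integers in base $B=2^{\lceil m/k\rceil}$. Let $a_i=(a_{iz})_{0\le z<k}$ be the digit vector of the $i$th integer. Enumerate the vectors $t\in\{0,\dots,mB\}^k$ for which $\sum_zt_zB^z$ is the target. Each $t_z$ is determined modulo $B$ by its predecessors, so there are at most $(m+1)^k$ of them. It suffices to find, for each $t$, a vector $d\in\{0,1\}^m$ with $\sum_id_ia_i=t$ if one exists. Call such a $d$ a *solution*.

**The gadget.** Let $Z$ consist of $j$ fair bits, read as an index $z$. For $i=1,\dots,m$, take a parentless binary decision $D_i$ and binary chance variables $X_i,O_i$. Writing $z,d,x,o$ for the values of $Z,D_i,X_{i-1},O_{i-1}$, with $X_0=O_0=0$, set

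$$\Pr(X_i=1\mid z,d,x)=\frac{(i-1)x+d\,a_{iz}/B}{i},\qquad\Pr(O_i=1\mid z,d,x,o)=\frac{(i-1)o+w_i}{i},$$

where

$$w_i=\frac12-\frac{d\,a_{iz}\big(2(i-1)Bx+a_{iz}-2t_z\big)}{4mB^2}\in[0,1].$$

Fix the decisions and let $y_i=\sum_{i'\le i}d_{i'}a_{i'}$. By induction, $\Pr(X_i=1\mid Z=z)=y_{iz}/(iB)$. Hence

$$\mathbb E[w_i]=\frac12-\frac{\|y_i-t\|^2-\|y_{i-1}-t\|^2}{4kmB^2}.$$

The probability of $O_m=1$ is the average of these expectations. With $\beta=1/(16km^2B^2)$, it equals $\frac12-4\beta(\|y_m-t\|^2-\|t\|^2)$.

Add an output bit $O$ with $\Pr(O=1\mid O_m)=\frac12O_m+\frac14+\beta-2\beta\|t\|^2$. This is a probability, since $2\beta\|t\|^2\le1/8$. Then

$$\Pr(O=1)=\tfrac12+\beta-2\beta\|y_m-t\|^2.$$

This equals $\frac12+\beta$ for a solution and is at most $\frac12-\beta$ otherwise. The gadget has pathwidth at most $j+4$.

**Amplification.** For (i), take $r=1/\beta$ independent copies and compute the conjunction of their outputs along a chain. The utility is the resulting bit. If a solution exists, then $\mathrm{MEU}=(\frac12+\beta)^r\ge2^{-r}$. A strategy that uses no solution in any copy is worse by a factor of at least $(1+4\beta)^r\ge5$.

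For (ii), place independent copies at the leaves of a ternary majority tree of depth $g=\lceil\log_{11/8}(1/\beta)\rceil$. A gate maps a common input probability $\frac12+x$ to $\frac12+\frac32x-2x^3$. It is monotone in each input, and it multiplies $|x|$ by at least $11/8$ while $|x|\le1/4$. So $\mathrm{MEU}\ge3/4$ if a solution exists, while a strategy that uses no solution has expected utility at most $1/4$.

In both cases, if a solution exists, every strategy with $\mathrm E_s\ge\mathrm{MEU}/2$ contains one.

**Size.** With absolute constants, the pathwidth in (i) and the treewidth in (ii) are $j+O(1)$, and the pathwidth in (ii) is $j+O(g)$. We can therefore take $j=\omega-O(1)$. For an absolute constant $a$, both diagrams have at most $(mB)^a$ variables and pathwidth at most $a\log(mB)$. Pass the final bit through a chain of copying variables until $n=\lceil(mB)^{a/\gamma}\rceil$. If a solution exists, the diagram now belongs to the stated class.

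Suppose that an algorithm runs on that class in time $O(n^e)$, with $e\ge2$. Run it with this time limit for each $t$, and check whether its output contains a solution. This solves Subset Sum in time $2^{aem/(\gamma k)}m^{O(1)}$. Since $k=\Omega(2^\omega)$, taking $e=\zeta\gamma2^\omega$ with a sufficiently small absolute $\zeta$ contradicts ETH. □

*Proof of Lemma 6.* We use the following result of Steinberger [17] and Steinke, Vadhan and Wan [18], in the form given in [1, Corollary 2.4]. If a program of width $w\ge2$ reads independent uniform signs $x_1,\dots,x_M\in\{-1,1\}$ and decides $F$, then

$$\sum_{t=1}^M\big|\mathbb E[1_F\,x_t]\big|\le C_w\log^{w-2}(2M),\tag{9}$$

where $C_w$ depends only on $w$.

Let $L=\lceil2\log(mW)\rceil$, and round each $q_i$ to a distribution whose entries are multiples of $2^{-L}$. The joint distribution moves by at most $mW2^{-L}$ in total variation. Each of the at most $mW$ covariances moves by at most three times that amount, so our sum changes by at most $3$.

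Now generate $Y_i$ from $L$ fair bits, by comparing the binary number they represent with at most $W-1$ thresholds. Read the bits from the most significant one. At any time, at most $W-1$ prefixes leave $Y_i$ undetermined, so it suffices to remember such a prefix or the value of $Y_i$. Hence a program of width $2W^2$ on $mL$ fair bits decides $F$.

Let $H_t$ be the probability of $F$ given the first $t$ bits. Then

$$\Pr(F\mid Y_i)-\Pr(F)=\mathbb E[H_{iL}-H_{(i-1)L}\mid Y_i],$$

and therefore

$$\sum_{i,y}|\operatorname{cov}(Y_i=y,F)|=\sum_i\mathbb E\big|\Pr(F\mid Y_i)-\Pr(F)\big|\le\sum_t\mathbb E|H_t-H_{t-1}|.$$

As in [6], relabel the two transitions out of each state so that the sign $+1$ leads to a successor with the larger probability of acceptance. This does not change the distribution of the sequence of states, and hence does not change the last sum. In the relabelled program, $H_t-H_{t-1}=x_t|H_t-H_{t-1}|$. Its acceptance event $F'$ thus satisfies $\mathbb E[1_{F'}x_t]=\mathbb E|H_t-H_{t-1}|$, and (9) completes the proof. □
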